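# Peak Gain in Time-Based Sampling of Shift-Invariant Signals: A Lower Bound and Long-Period Mixers

Claude

*Autonomous unpublished manuscript*

**Abstract—** An integrate-and-fire time-encoding machine (IF-TEM) needs a bias larger than the peak of its input, and this bias multiplies timing errors. Recent guarantees for shift-invariant (SI) signals place filters and a periodic mixer before the encoder and assume that their output is bounded. We study the cost of this assumption when only the SI signal is bounded. The cost is the ratio $\Gamma$ of the peak gain of the front end to its smallest $L^2$ gain. For an explicit chirp generator lasting $L$ shifts, every linear front end with band-limited outputs, total Nyquist rate $\rho$ per shift and a period of $q$ shifts has $\Gamma^2\ge L/(16\rho q)$. At rate $1+\varepsilon$, this bound is attained for all $q\le L/6$, up to a factor depending on $\varepsilon$. Longer periods remove the dependence on the generator. For any $N$ Riesz generators that are time-limited, or uniformly approximable by time-limited ones, we prove that a bank of $2N+O(\varepsilon^{-3})$ mixers and low-pass filters achieves $\Gamma=O(\varepsilon^{-3/2}\log(2/\varepsilon))$ at rate $(1+\varepsilon)N$, with no prefilter. For duration $L$, fixed $\varepsilon$ and fixed Riesz bounds, a period of order $L$ suffices, and this order is necessary in the worst case. We also derive corresponding bounds on sensitivity to firing-time errors.

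**Index Terms—** Time encoding, integrate-and-fire, shift-invariant spaces, periodic mixers, dynamic range, lower bounds, interlacing polynomials.

## I. Introduction

The accuracy of an analog-to-digital converter is measured relative to the input range it must accommodate. In an integrate-and-fire time-encoding machine (IF-TEM), that range is set by a bias, which must exceed the input amplitude [2]. A firing-time error produces a measurement error proportional to the bias. Analog processing that raises the peak of a signal without raising its energy therefore reduces accuracy.

Gontier and Vetterli [3] recover signals in shift-invariant (SI) spaces directly from firing times, under a density condition that depends on the generator. Naaman, Kvich and Eldar [1] obtain a condition that depends only on the number of coefficients per unit time. Building on the modulated wideband converter [4] and on modulo sampling [5], they make the encoder input band-limited (BL) using a prefilter, a mixer that repeats at the shift period, and a low-pass filter (LPF). With a matched prefilter, their $L^2$ stability constant approaches that of classical SI sampling.

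The problem in [1] is posed for amplitude-bounded SI signals, while its theorems assume a bound on the encoder input. The authors point out that the front end can increase the amplitude. For a chirp and its matched filter, this increase is the familiar pulse compression of radar [6]. We ask whether a better choice of filters and mixers can avoid it, and prove three results.

First, no such choice exists among linear front ends that repeat at the shift period. For a chirp lasting $L$ shifts, all of them lose a factor of order $L$ in power at any fixed rate. With a period of $q$ shifts the loss is at least of order $L/q$, and an explicit front end attains this order for $q\le L/6$.

Second, a bank of mixers with a longer period, followed by LPFs, has a loss that depends only on the relative excess rate. This holds for any number of Riesz generators under a regularity condition, which follows from the continuity hypothesis of [1, Corollary 1]. The proof establishes existence and does not give an efficient design algorithm.

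Third, we express the two conclusions in terms of firing times. The mixer bank has a timing sensitivity independent of the generators. For the chirp and a front end repeating at the shift period, no decoder avoids the factor $L$.

Section II defines the model and the figure of merit. Section III states the bounds on front ends, Section IV treats timing errors, and Section V lists what remains open. All proofs are in the Appendix.

## II. Background and Problem Formulation

*Notation.* Time is measured in units of the shift period, so $T=1$. Signals are real unless stated otherwise, and $\|\cdot\|$ is the $L^2$, $\ell^2$ or operator norm. A hat denotes the Fourier transform. For a sequence, $\hat a(\omega)=\sum_n a[n]e^{-j\omega n}$ and $\|\hat a\|_1=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat a|$. The letter $C$ denotes absolute constants, and $C_\varepsilon$ denotes constants depending only on $\varepsilon$.

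### A. Integrate-and-Fire Time Encoding

An IF-TEM with bias $b>\|y\|_\infty$, scale $\kappa$ and threshold $\delta$ maps $y$ to increasing times $\{t_n\}_{n\in\mathbb Z}$ satisfying
$$\int_{t_n}^{t_{n+1}}(y(t)+b)\,dt=\kappa\delta. \tag{1}$$
Each interval has length between $\kappa\delta/(b+\|y\|_\infty)$ and $\kappa\delta/(b-\|y\|_\infty)$.

### B. Shift-Invariant Spaces

Let $\mathcal V$ consist of the signals $x(t)=\sum_{l=1}^N\sum_n a_l[n]h_l(t-n)$ with $a\in\ell^2$. We assume the Riesz condition
$$\alpha_0\|a\|^2\le\|x\|^2\le\beta_0\|a\|^2,\qquad 0<\alpha_0\le\beta_0<\infty. \tag{2}$$
The coefficient rate is $N$.

**Definition 1.** The generators are *regular* if, for every $\tau>0$, there are time-limited $\tilde h_l\in L^2$ such that $\|x-\tilde x\|\le\tau\|a\|$ for all $a$. Here $\tilde x$ has coefficients $a$ and generators $\tilde h_l$.

Time-limited generators are regular. So are generators for which $\hat h_l$ and $\sum_k|\hat h_l(\omega-2\pi k)|^2$ are continuous, as in [1, Corollary 1]. In that case $\omega\mapsto\sum_n h_l(\cdot+n)e^{-j\omega n}$ is continuous with values in $L^2[0,1]$, and its Fejér means give the approximants.

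### C. Periodic Front Ends

**Definition 2.** A *front end* with $I$ channels, Nyquist rate $W$ and period $q\in\mathbb N$ is a family of bounded linear maps $x\mapsto y_i$, $1\le i\le I$, from $\mathcal V$ to the $L^2$ signals BL to $[-\pi W,\pi W]$. Each map commutes with translation by $q$. The total rate is $\rho=IW$.

The architectures of [1] have $q=W=1$. The definition also allows wider cutoffs and arbitrary combinations of filters, delays and $q$-periodic mixers.

For $0<\theta\le1$, let $\phi_\theta$ be the LPF whose response equals one on $[-\pi,\pi]$ and falls linearly to zero at $\pm(1+\theta)\pi$:
$$\phi_\theta(t)=\frac{\sin((1+\theta/2)\pi t)}{\pi t}\cdot\frac{\sin(\theta\pi t/2)}{\theta\pi t/2}.$$
Since $|\phi_\theta(t)|\le\min\{2,\,1/|t|,\,1/(\theta t^2)\}$,
$$\Lambda_\theta:=\sup_t\sum_n\ \sup_{n\le u\le n+1}|\phi_\theta(t-u)|\le C\log(2/\theta). \tag{3}$$

### D. Problem Formulation

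The system must accept every $x\in\mathcal V$ with $\|x\|_\infty\le c$. Define
$$P=\sup_{x\in\mathcal V,\ \|x\|_\infty\le1}\max_i\|y_i\|_\infty,\qquad
\gamma^2=\inf_{x\in\mathcal V,\ \|x\|=1}\frac1I\sum_{i=1}^I\|y_i\|^2,\qquad
\Gamma=\frac P\gamma. \tag{4}$$
We set $\Gamma=\infty$ if $P=\infty$ or $\gamma=0$.

The bias must cover the amplitude $Pc$, errors in the recovered $y_i$ scale with the bias, and inversion amplifies them by up to $1/\gamma$. Thus $\Gamma$ measures the error amplification due to the front end, as Section IV makes precise. It is unchanged by a common gain or by rescaling time. We seek the smallest $\Gamma$ at a rate $\rho$ close to $N$.

We compare with two reference systems. One is a BL signal fed directly to the encoder, for which $\Gamma=1$. The other is the matched front end of [1].

## III. Peak Gain of Front Ends for SI Signals

### A. The Critical Cutoff

Some excess bandwidth is needed before $\Gamma$ can be finite.

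**Proposition 1.** *Suppose that $\sum_n|h_l(t-n)|$ is bounded for each $l$. Then every front end with $q=W=1$ has $\Gamma=\infty$.*

*Proof.* See the Appendix.

This is a form of the known fact that Nyquist-rate samples do not control the peak of a BL signal [7]. A roll-off removes it at the logarithmic cost (3). The next obstruction persists at every rate.

### B. A Lower Bound for Periodic Front Ends

Let $L=3\ell$ with $\ell\in\mathbb N$. Put $u_n=\min\{n/\ell,\,1,\,(L-n)/\ell\}$ for $0\le n\le L$, and $u_n=0$ otherwise. Let $U=\sum_nu_n^2$ and $w_n=u_n/\sqrt U$. Define the tapered stepped chirp
$$h(t)=\sqrt2\,w_n\cos(2\pi nt),\qquad n\le t<n+1. \tag{5}$$

**Theorem 1.** *The generator (5) is supported in $[0,L]$ and has orthonormal integer shifts. On its SI space, every front end with period $q$ and total rate $\rho$ satisfies*
$$\Gamma^2\ge\frac{L}{16\rho q}. \tag{6}$$

*Proof.* See the Appendix.

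The Riesz bounds of this generator equal those of the sinc, so the loss is invisible in (2). For $q=1$, the bound grows by 3 dB each time $L$ doubles. Dividing a fixed total rate among more channels does not change it.

### C. Sharpness

**Proposition 2.** *Let $0<\varepsilon\le1$. There are single-channel front ends of rate $1+\varepsilon$ with the following properties.*

*(a) For any single Riesz generator supported in $[0,L]$, the period is one and $\Gamma^2\le\Lambda_\varepsilon^2L\beta_0/\alpha_0$.*

*(b) For the chirp (5) and any given integer $1\le q\le L/6$, the period is $q$ and $\Gamma^2\le8\Lambda_\varepsilon^2L/q$.*

*Proof.* See the Appendix.

The system in (a) is the matched front end of [1], with all mixer harmonics and a roll-off filter. It therefore has the best worst-case order in $L$ among front ends of period one. The system in (b) encodes a lapped cosine transform of the coefficients, which spreads a compressed pulse over about $q$ samples.

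### D. Mixers with a Long Period

Part (b) uses the structure of the chirp. The next result covers all regular generators and uses only mixers and LPFs.

**Theorem 2.** *Let $0<\varepsilon\le1$, and let $\mathcal V$ have $N$ regular generators satisfying (2). There are $I\le2N+C\varepsilon^{-3}$ nonnegative, piecewise-constant mixers $p_i$ with a common period $q\in\mathbb N$, and an LPF $\phi$, such that the front end $y_i=\phi*(p_ix)$ satisfies*
$$\rho\le(1+\varepsilon)N,\qquad \Gamma\le C\varepsilon^{-3/2}\log(2/\varepsilon). \tag{7}$$
*If the generators are supported in $[0,L]$, one may take*
$$q\le C\varepsilon^{-6}\,\frac{\beta_0}{\alpha_0}\,(L+\varepsilon^{-3}). \tag{8}$$

*Proof.* See the Appendix.

The bound on $\Gamma$ does not involve the number, duration, bandwidth or Riesz bounds of the generators. Every such space is therefore within a factor $C_\varepsilon$ of the BL reference.

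In the construction, time is divided into frames. Each mixer emits one narrow pulse per frame, near a window assigned to its channel. The position and height of the pulse vary from frame to frame. The positions come from the following lemma.

**Lemma 1.** *Let $0<\theta\le1/10$, and let $k\ge64/\theta^2$ be an integer. Let $\mathbf v_1,\dots,\mathbf v_n$ be finitely supported random vectors in $\mathbb R^d$ with*
$$|\mathbf v_i|^2\le1-2\theta,\qquad k\sum_i\mathbb E\,\mathbf v_i\mathbf v_i^{\mathsf T}=\mathbf I.$$
*One can choose $k$ values $\mathbf v_{i,1},\dots,\mathbf v_{i,k}$ of each $\mathbf v_i$, with repetitions allowed, such that*
$$\frac{\theta^2}{128}\,\mathbf I\preceq\sum_{i,r}\mathbf v_{i,r}\mathbf v_{i,r}^{\mathsf T}\preceq\frac{2^{11}k}{\theta^2}\,\mathbf I.$$

*Proof.* See the Appendix.

Together, the results above determine the order of the period needed for a bounded loss.

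**Corollary 1.** *Fix $0<\varepsilon\le1$ and $L\ge3$. For a generator supported in $[0,L]$ with orthonormal shifts, take the infimum of $\Gamma$ over front ends of rate at most $1+\varepsilon$ and period at most $q$. Let $\Gamma_*(L,q)$ be the supremum of this quantity over such generators. Then*
$$\Gamma_*(L,q)^2\ge\frac L{64q},\qquad \Gamma_*(L,1)^2\le C_\varepsilon L,\qquad \Gamma_*(L,q)\le C_\varepsilon\ \text{ for }q\ge C_\varepsilon L.$$

*Proof.* See the Appendix.

### E. Relation to Sampling near the Critical Density

Our results are consistent with [1], whose guarantees take the encoder amplitude as given. Theorem 1 bounds that amplitude from below for its entire class of architectures. Theorem 2 keeps the mixer-bank structure of [1, Theorem 3], but changes the mixer period, the cutoff and the number of channels.

The point selection belongs to the line of work based on spectral sparsification [8] and the Kadison–Singer theorem [9], [10]. Sampling in proportion to the diagonal of the reproducing kernel is standard in weighted least squares [11]. Bartel, Schäfer and Ullrich [12] obtain lower frame bounds with controlled weights and near-minimal sample size in finite dimensions. Bownik [13] proves selector forms of Weaver's conjecture. Bownik and van Velthoven [14] use them to construct sampling sets near the critical density, under diagonal and localization conditions on the kernel. Chen and Liu [15] prescribe the number of vectors taken from each group in restricted invertibility, where the selected vectors are linearly independent.

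A mixer bank needs several properties at once: a spanning selection, exact counts in short windows, bounded weights and a controlled period. We derive Lemma 1 from the barrier method of [9], run below the roots with two step sizes, and the rounding theorem of Kyng, Luh and Song [16].

## IV. Timing-Error Analysis

For two families of firing times, define
$$\eta^2=\frac1I\sum_{i=1}^I\sum_n\bigl(t_n^{(i)}-\tilde t_n^{(i)}\bigr)^2. \tag{9}$$

### A. Stable Recovery

**Proposition 3.** *Consider a front end with $0<P<\infty$ and $\gamma>0$. Let $0<\varepsilon\le1$ and set*
$$b=(1+2/\varepsilon)Pc,\qquad \kappa\delta=\frac{b-Pc}{(1+\varepsilon)W}.$$
*For inputs in $\mathcal V$ bounded by $c$, the total firing rate is at most $(1+\varepsilon)^2\rho$. Any two such inputs $x,\tilde x$ and their firing times satisfy*
$$\|x-\tilde x\|^2\le342\,\varepsilon^{-3}\,W\,\Gamma^2c^2\eta^2. \tag{10}$$

*Proof.* See the Appendix.

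The front end constructed for Theorem 2 has $W\le2$. It thus gives
$$\|x-\tilde x\|\le C\varepsilon^{-3}\log(2/\varepsilon)\,c\,\eta$$
at a total firing rate of at most $(1+\varepsilon)^3N$. Suppose that the recorded times are within $\eta_0$ of the true ones. Then this bound holds with $\eta=2\eta_0$ for any decoder that returns a $c$-bounded signal in $\mathcal V$ whose firing times are within $\eta_0$ of the record.

### B. A Converse for All Decoders

**Theorem 3.** *Consider the chirp (5) and any front end of period one and rate $\rho$. Let the encoders have parameters $(b,\kappa,\delta)$ with $b>Pc$, let each fire at $t_0=0$, and put $\Delta=\kappa\delta/b$. There is a nonzero $x\in\mathcal V$ with $\|x\|_\infty\le c$ whose firing times are at distance $\eta$ from those of the zero signal, where*
$$\|x\|^2\ge\frac{L}{128\,\rho\,(1+1/\Delta)}\,c^2\eta^2. \tag{11}$$

*Proof.* See the Appendix.

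A timing error of size $\eta$ makes these two inputs indistinguishable. Every decoder then errs by at least $\|x\|/2$ on one of them. At fixed bandwidth and firing rate, the factor $L$ is therefore a property of the measurements.

## V. Conclusion

For amplitude-bounded signals with an orthonormal generator of duration $L$, linear front ends that repeat at the shift period lose a factor of order $L$ in worst-case squared error. Mixers with a period of order $L$ reduce this to a factor depending only on the excess rate, and no shorter order of period does so for all generators.

The constants in Theorem 2 are large, and we do not claim that the powers of $\varepsilon$ are optimal. For $1\ll q\ll L$, we have matched (6) only for the chirp. Finally, the analysis concerns errors made at the encoder. Narrow mixer pulses can fold wideband input noise into the band, and the joint tradeoff with that noise remains open.

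## Appendix: Proofs

### Proof of Proposition 1

Suppose $P<\infty$, and let $r$ be the output of one channel for the input $h_l$. Finitely supported coefficients with $|a_l[n]|\le1$ give uniformly bounded inputs. Choosing their signs shows that $\sum_n|r(t-n)|$ is bounded uniformly in $t$. Hence $r\in L^1$, so $\hat r$ is continuous and vanishes at $\pm\pi$. This holds in every channel. The output spectrum is $\hat a_l\hat r$, and concentrating $\hat a_l$ near $\pm\pi$ gives $\gamma=0$. ∎

### Proof of Theorem 1

We use Carlson's inequality for a finitely supported sequence $g$:
$$\|\hat g\|_1^2\le\|g\|\,\|\nabla g\|,\qquad \nabla g[n]=g[n]-g[n-1]. \tag{12}$$
To verify it, apply Cauchy–Schwarz with the weight $s^2+|1-e^{j\omega}|^2$. Its reciprocal has mean $1/(s\sqrt{s^2+4})\le1/(2s)$, and $s=\|\nabla g\|/\|g\|$ gives (12).

*Bounded signals.* For $m\in\mathbb Z$ and $0\le t<1$,
$$x(m+t)=\sqrt2\sum_{n=1}^{L-1}w_n\,a[m-n]\cos(2\pi nt). \tag{13}$$
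Integrating the square over $t$ and summing over $m$ gives $\|x\|=\|a\|$. The shifts are therefore orthonormal.

Direct summation gives $U=5\ell/3+1/(3\ell)$ and $\|\nabla w\|^2=2/(\ell U)\le16/L^2$. By (12), $\|\hat w\|_1^2\le4/L$. The right side of (13) is the real part of
$$\frac{\sqrt2}{2\pi}\int_{-\pi}^{\pi}\hat a(\omega)e^{j\omega m}\hat w(\omega-2\pi t)\,d\omega.$$
Consequently,
$$\|x\|_\infty\le\sqrt{8/L}\ \|\hat a\|_\infty. \tag{14}$$

*The case $qW<1$.* Extend the front end linearly to complex coefficients, which preserves $\gamma$. Splitting $a$ into its $q$ polyphase components shows that each output spectrum lies in $\operatorname{supp}\hat a+(2\pi/q)\mathbb Z$. If $qW<1$ and $\hat a$ is supported close enough to $\pi/q$, this set misses $[-\pi W,\pi W]$. Then $\gamma=0$ and (6) holds.

We may thus assume $qW\ge1$ and $P<\infty$. Put $J=\lceil qW\rceil$, so that $IJ\le2\rho q$.

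*The peak constraint.* For $0\le m<J$, the value $y_i(mq/J)$ is a bounded real functional of $a$. Hence there are $R_{i,m}\in L^2[-\pi,\pi]$ with $R_{i,m}(-\omega)=\overline{R_{i,m}(\omega)}$ such that, by periodicity,
$$y_i(mq/J+nq)=\frac1{2\pi}\int_{-\pi}^{\pi}R_{i,m}(\omega)\hat a(\omega)e^{j\omega nq}\,d\omega. \tag{15}$$
Take $\hat a=\overline{R_{i,m}}/|R_{i,m}|$, with value zero where $R_{i,m}$ vanishes. This defines a real sequence in $\ell^2$. Equations (14) and (15), with $n=0$, give $\|R_{i,m}\|_1\le P\sqrt{8/L}$.

Let $G=(IJ)^{-1}\sum_{i,m}|R_{i,m}|^2$. Since $\sqrt G\le(IJ)^{-1/2}\sum_{i,m}|R_{i,m}|$,
$$\frac1{2\pi}\int_{-\pi}^{\pi}\sqrt G\,d\omega\le P\sqrt{8IJ/L}\le P\sqrt{16\rho q/L}. \tag{16}$$

*The energy constraint.* As $q/J\le1/W$, we have $\|y_i\|^2=(q/J)\sum_{k\in\mathbb Z}|y_i(kq/J)|^2$. If $\hat a$ is bounded and supported in an interval of length at most $2\pi/q$, Parseval's identity in (15) yields
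$$\frac1I\sum_i\|y_i\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}G\,|\hat a|^2\,d\omega. \tag{17}$$
It follows that $G\ge\gamma^2$ almost everywhere. Substituting in (16) proves (6). ∎

### Proof of Proposition 2

In both parts we form a sequence $z$ and output $y(t)=\sum_nz[n]\phi_\varepsilon(t-n)$. Then $\|y\|\ge\|z\|$ and $\|y\|_\infty\le\Lambda_\varepsilon\|z\|_\infty$.

(a) Let $z[n]=\langle x,h(\cdot-n)\rangle$. We have
$$|z[n]|\le\|h\|_{L^1}\|x\|_\infty\le\sqrt{L\beta_0}\,\|x\|_\infty.$$
If $\mathbf G$ is the Gram operator of the shifts, then $\|z\|^2=\|\mathbf Ga\|^2\ge\alpha_0\langle\mathbf Ga,a\rangle=\alpha_0\|x\|^2$.

(b) For $0\le k<q$ and $0\le n<2q$, let
$$g[n]=\sin\frac{\pi(n+\frac12)}{2q},\qquad
\psi_k[n]=\sqrt{\frac2q}\,g[n]\cos\frac{\pi(n+\frac{q+1}2)(k+\frac12)}q,$$
with both sequences zero elsewhere. The sequences $\psi_k[\cdot-rq]$, $r\in\mathbb Z$, form an orthonormal basis of $\ell^2$ [17]. Set $z[rq+k]=\langle a,\psi_k[\cdot-rq]\rangle$. The resulting front end has period $q$, and $\|z\|=\|x\|$.

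We have $\|g\|^2=q$ and $\|\nabla g\|^2\le(2q+1)(\pi/2q)^2$. By (12), $\|\hat g\|_1^2\le3$, so every basis sequence $\psi$ satisfies $\|\hat\psi\|_1^2\le6/q$.

Since $2q\le\ell$, there is an $m$ for which $\psi[m-n]$ vanishes unless $\ell\le n\le2\ell$. On that range $w_n=U^{-1/2}$, and (13) gives
$$\langle a,\psi\rangle=\sqrt{2U}\int_0^1x(m+t)\sum_n\psi[m-n]\cos(2\pi nt)\,dt.$$
Using $U\le2L/3$, we obtain $\|z\|_\infty^2\le2U(6/q)\|x\|_\infty^2\le(8L/q)\|x\|_\infty^2$. ∎

### Proof of Lemma 1

A real polynomial $f$ is *real stable* if it has no zero with all coordinates in the open upper half-plane. A real point $z$ is *below the roots* of $f$ if $f(z')\ne0$ whenever $z'\le z$ coordinatewise. Write $\Phi_j=-\partial_jf/f$. We use three published facts.

**(F1)** [16, Theorem 1.4]. For independent, finitely supported real random variables $\xi_\alpha$ and vectors $\mathbf u_\alpha$, some outcome satisfies
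$$\Bigl\|\sum_\alpha(\xi_\alpha-\mathbb E\xi_\alpha)\mathbf u_\alpha\mathbf u_\alpha^{\mathsf T}\Bigr\|\le4\Bigl\|\sum_\alpha\operatorname{Var}(\xi_\alpha)(\mathbf u_\alpha\mathbf u_\alpha^{\mathsf T})^2\Bigr\|^{1/2}.$$

**(F2)** [9, Theorem 4.1], [10, Theorem 1.7]. Let $\mathbf r_i$ be independent, finitely supported random vectors with $\mathbb E\,\mathbf r_i\mathbf r_i^{\mathsf T}=\mathbf C_i$. The expected characteristic polynomial of $\sum_i\mathbf r_i\mathbf r_i^{\mathsf T}$ is
$$\prod_i(1-\partial_i)\det\Bigl(u\mathbf I+\sum_iz_i\mathbf C_i\Bigr)\Big|_{z=0}.$$
It is real-rooted, and for some outcome the smallest eigenvalue is at least its smallest root.

**(F3)** [9, Section 3 and Lemma 5.7]. For $\mathbf C_i\succeq0$, the polynomial $\det(\sum_iz_i\mathbf C_i)$ is real stable unless it is zero. Real stability is preserved by $1-\partial_i$ and by nonzero restrictions of variables to real values. Below the roots of a real stable $f$, each $\Phi_j$ is nonnegative, and is nondecreasing and convex in each coordinate. The last statement is the cited lemma applied to $\pm f(-z)$.

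*Step 1: rounding.* Let $\alpha$ range over pairs consisting of an index $i$ and a value $\mathbf v_\alpha$ of $\mathbf v_i$. Let $\pi_\alpha$ be the probability of that value, and put $M=\lceil512(k+1)/\theta^2\rceil$. Let $\xi_\alpha$ be the unbiased random rounding of $\pi_\alpha$ to an adjacent multiple of $1/M$. Then $\operatorname{Var}(\xi_\alpha)\le\pi_\alpha/M$.

Set $\mathbf u_\alpha=(\sqrt k\,\mathbf v_\alpha,\mathbf e_i)\in\mathbb R^{d+n}$, where $\mathbf e_i$ is a coordinate vector. The positive semidefinite matrix $\sum_\alpha\pi_\alpha\mathbf u_\alpha\mathbf u_\alpha^{\mathsf T}$ has two identity diagonal blocks, so its norm is at most 2. The bound in (F1) is thus at most $4\sqrt{2(k+1)/M}\le\theta/4$.

Fix an outcome given by (F1). Let $\mathbf S=k\sum_\alpha\xi_\alpha\mathbf v_\alpha\mathbf v_\alpha^{\mathsf T}$, and let $m_i$ be the sum of the $\xi_\alpha$ belonging to index $i$. The two diagonal blocks give
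$$\|\mathbf S-\mathbf I\|\le\theta/4,\qquad |m_i-1|\le\theta/4. \tag{18}$$
Let $\mathbf r_i$ take the value $\sqrt{m_i}\,\mathbf S^{-1/2}\mathbf v_\alpha$ with probability $\xi_\alpha/m_i$. Its second-moment matrix $\mathbf C_i$ satisfies
$$k\sum_i\mathbf C_i=\mathbf I,\qquad \operatorname{tr}\mathbf C_i\le\frac{1+\theta/4}{1-\theta/4}(1-2\theta)\le1-\theta.$$
Take $k$ independent copies of each $\mathbf r_i$. By (F2), the expected characteristic polynomial is $f_*(ku\mathbf 1)$, where
$$f_0(z)=\det\Bigl(\sum_iz_i\mathbf C_i\Bigr),\qquad f_*=\prod_i(1-\partial_i)^kf_0.$$

*Step 2: one barrier move.* Put $F=8/\theta$. Suppose $z$ is below the roots of a real stable $f$, with $\Phi_j(z)\le F$ for all $j$. The roots $r_1,r_2,\dots$ of $s\mapsto f(z+s\mathbf e_i)$ are positive, and $\Phi_i(z)=\sum_m1/r_m$. They are therefore at least $1/F$. Suppose they are at least $D/F$ for some $D\ge1$, and let $0<\sigma<1$ satisfy
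$$\frac\sigma F+\frac{\sigma}{1-\sigma/D}\le1. \tag{19}$$
We claim that $z^+=z+(\sigma/F)\mathbf e_i$ is below the roots of $(1-\partial_i)f$, and that all barriers of this polynomial at $z^+$ are at most $F$.

For $z'\le z$, monotonicity gives $\Phi_i(z')\le F$. Hence $f(z'+s\mathbf e_i)\ne0$ for $0\le s<1/F$, and $z^+$ is below the roots of $f$. The identity
$$(1-\partial_i)f=f\,(1+\Phi_i) \tag{20}$$
shows that every point below the roots of $f$ is also below those of $(1-\partial_i)f$.

Next, $\Phi_i(z^+)=\sum_m(r_m-\sigma/F)^{-1}\le F/(1-\sigma/D)$. By (19), $\sigma/F\le1/(1+\Phi_i(z^+))$. Using (20), the symmetry $\partial_j\Phi_i=\partial_i\Phi_j\ge0$ and convexity, the new $j$-th barrier is
$$\Phi_j(z^+)-\frac{\partial_i\Phi_j(z^+)}{1+\Phi_i(z^+)}
\le\Phi_j(z^+)-\frac\sigma F\,\partial_i\Phi_j(z^+)\le\Phi_j(z)\le F.$$
This proves the claim.

*Step 3: two step sizes.* We perform $k$ rounds. Each round makes one move in every coordinate, with a common $\sigma$. Between rounds the point is $(\zeta/F)\mathbf 1$. Start from $f_0$ with $\zeta=-(1-\theta)k$, where $\Phi_j=F\operatorname{tr}\mathbf C_j/(1-\theta)\le F$.

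Every point with negative coordinates is below the roots of $f_0$. By (20), it remains below the roots of all subsequent polynomials. Put $D_0=\theta k/8\ge8/\theta$. In a round that starts with $\zeta\le-D_0$, all coordinates remain negative, and Step 2 applies with $D=D_0$. We may take $\sigma=1-\theta/4$, since
$$\frac\theta8+\frac{1-\theta/4}{1-\theta/8}\le1.$$
Continue until $\zeta>-D_0$. The number of rounds used is at most
$$\frac{(1-\theta)k-D_0}{1-\theta/4}+1\le\frac{(1-\theta)k}{1-\theta/4}\le\Bigl(1-\frac{3\theta}4\Bigr)k.$$
In the remaining rounds, take $D=1$ and $\sigma=1/3$, which also satisfy (19). At the end, $\zeta\ge-D_0+\theta k/4=\theta k/8$. Thus $f_*(ku\mathbf 1)$ has no root $u\le\theta^2/64$.

By (F2), some selection satisfies $\sum_{i,r}m_i\mathbf v_{i,r}\mathbf v_{i,r}^{\mathsf T}\succeq(\theta^2/64)\mathbf S$. With (18), this gives the lower bound.

Each selected value has $\xi_\alpha\ge1/M$ and is used at most $k$ times. Hence $\sum_{i,r}\mathbf v_{i,r}\mathbf v_{i,r}^{\mathsf T}\preceq M\mathbf S\preceq2M\mathbf I$, and $2M\le2^{11}k/\theta^2$. ∎

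### Proof of Theorem 2

Put
$$\theta=\frac\varepsilon{10},\quad k=\Bigl\lceil\frac{64}{\theta^2}\Bigr\rceil,\quad N_0=\frac{16k}\theta,\quad \tau=\frac{\theta^{3/2}}{600},\quad A=\frac{\theta^2}{128},\quad B=\frac{2^{11}k}{\theta^2}.$$

*Step 1: frames.* Let $s=\lceil N_0/N\rceil$. Regard $\mathcal V$ as generated by the $N'=sN$ functions $h_l(\cdot-r)$, $0\le r<s$, shifted by multiples of $s$. Then $N_0\le N'\le N+N_0$.

Rescale time so that a frame of $s$ shifts has length one, and normalize the generators to preserve (2). They remain regular. Generators originally supported in $[0,L]$ now occupy at most $\lceil L/s\rceil+1$ frames.

*Step 2: chips.* Divide each frame into $K\ge16$ equal half-open intervals, called chips. Let $Q$ be the orthogonal projection that averages over each chip. If $g$ occupies $J$ frames, then
$$\Bigl\|\sum_na[n]g(\cdot-n)\Bigr\|\le\sqrt J\,\|g\|\,\|a\|.$$
Apply this to $g=\tilde h_l-Q\tilde h_l$ for time-limited approximants $\tilde h_l$. Since $\|g\|\to0$ as $K\to\infty$, regularity lets us fix $K$ with
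$$\|x-Qx\|\le\tau\|x\|\qquad(x\in\mathcal V). \tag{21}$$
With $K$ fixed, choose more accurate approximants and set $h_l^\circ=Q\tilde h_l$. We can ensure that the signal $x^\circ$ with generators $h_l^\circ$ and the coefficients of $x$ satisfies
$$\|Qx-x^\circ\|\le(\tau/K)\|x\|. \tag{22}$$
Let the $h_l^\circ$ be supported in $L'$ consecutive frames. For generators originally supported in $[0,L]$, take $h_l^\circ=Qh_l$ and $L'=\lceil L/s\rceil+1$.

By (21) and (22), $\|x^\circ\|\ge\|x\|/2$, and the new generators have Riesz bounds $\alpha_0/4$ and $3\beta_0$.

*Step 3: selection on a circle.* Let $\nu$ be the smallest even integer with
$$\nu\ge192\,\frac BA\,\frac{\beta_0}{\alpha_0}\,L'. \tag{23}$$
The signals $x^\circ$ with $\nu$-periodic coefficients form a subspace of $L^2[0,\nu)$ of dimension $d\le\nu N'$. Let $\mathbf e(t)\in\mathbb R^d$ list the values of an orthonormal basis. It is constant on chips.

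The function $|\mathbf e(t)|^2$ does not depend on the basis, and the subspace is invariant under unit shifts. Hence
$$\mu(t)=|\mathbf e(t)|^2+\theta N'$$
has period one and mass at most $(1+\theta)N'$ per frame.

Divide every frame in the same way into $n_w=\lceil(1+\theta)N'/((1-2\theta)k)\rceil$ intervals, called windows, of equal $\mu$-mass $m$. Then $m\le(1-2\theta)k$, and each window has length at most $m/(\theta N')\le1/16$. Define
$$\lambda(t)=\sqrt{\frac{m}{k\mu(t)}}\le\lambda_*:=\frac1{\sqrt{\theta N'}}.$$
In each window $\mathcal W\subset[0,\nu)$, draw $t$ with density $\mu/m$ and set $\mathbf v=\lambda(t)\mathbf e(t)$. This vector takes finitely many values, and
$$|\mathbf v|^2\le1-2\theta,\qquad k\,\mathbb E\,\mathbf v\mathbf v^{\mathsf T}=\int_{\mathcal W}\mathbf e\mathbf e^{\mathsf T}dt.$$
These integrals sum to $\mathbf I$. Lemma 1 therefore gives $k$ points in each window such that, for all periodic $x^\circ$,
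$$A\int_0^\nu|x^\circ|^2\le\sum_{t\text{ selected}}\lambda(t)^2|x^\circ(t)|^2\le B\int_0^\nu|x^\circ|^2. \tag{24}$$

*Step 4: passage to the line.* Repeat the points with period $\nu$. For $a\in\ell^2$, let $S(a)$ be the sum in (24) taken over all these points.

If $a$ is supported on $\nu/2$ consecutive indices, then $x^\circ$ occupies fewer than $\nu$ frames. Its periodization has no overlap, so
$$A\|x^\circ\|^2\le S(a)\le B\|x^\circ\|^2.$$
Split a general $a$ into consecutive pieces of this length. At most two pieces contribute at any time, which gives $S(a)\le6B\beta_0\|a\|^2$.

Write $S(a)-A\|x^\circ\|^2=\langle\mathbf Ma,a\rangle$ with $\mathbf M$ self-adjoint. Then $\|\mathbf M\|\le6B\beta_0$, and the blocks $\mathbf M_{nn'}$ vanish for $|n-n'|\ge L'$. For $r\in\mathbb N$, define
$$\mathbf M^{[r]}=\frac1r\sum_{\mathcal J}\Pi_{\mathcal J}\mathbf M\Pi_{\mathcal J},$$
where $\mathcal J$ runs over all intervals of $r$ integers and $\Pi_{\mathcal J}$ is the coordinate projection. Its blocks are $(1-|n-n'|/r)_+\mathbf M_{nn'}$. It is an average of $r$ block-diagonal compressions of $\mathbf M$, so its norm is at most $\|\mathbf M\|$.

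The lower bound for short sequences gives $\mathbf M^{[\nu/2]}\succeq0$. Comparing blocks,
$$\mathbf M-\mathbf M^{[\nu/2]}=\frac{2L'}\nu\bigl(\mathbf M-\mathbf M^{[L']}\bigr).$$
By (23), this difference has norm at most $24B\beta_0L'/\nu\le A\alpha_0/8$. Hence, for every $a\in\ell^2$,
$$S(a)\ge\frac A2\|x^\circ\|^2\ge\Bigl(\frac\theta{32}\Bigr)^2\|x\|^2. \tag{25}$$

*Step 5: the mixers.* Assign $k$ channels to each window position. Their total number is
$$I=kn_w\le\frac{1+\theta}{1-2\theta}N'+k\le(1+4\theta)N'.$$
Distribute the $k$ points of each window among its channels, with period $\nu$. Channel $i$ then has one point $t_{i,n}$ in frame $n$. Let $E_{i,n}$ be the chip containing it, and set
$$p_i=K\sum_n\lambda(t_{i,n})\mathbf 1_{E_{i,n}},\qquad y_i=\phi_\theta*(p_ix).$$
Each mixer has integral at most $\lambda_*$ per frame. By (3),
$$P\le\Lambda_\theta\lambda_*. \tag{26}$$

For the lower bound we use the perturbation argument of [18]. Let $c_i\in[0,1]$ be the center of the window of channel $i$, and put $z_i[n]=\lambda(t_{i,n})x^\circ(t_{i,n})$. On $E_{i,n}$ we have $|t-n-c_i|\le1/8$. Since $x^\circ$ is constant on chips,
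$$\widehat{p_ix^\circ}(\omega)=e^{-j\omega c_i}\sum_{r\ge0}\frac{(-j\omega)^r}{r!}\sum_n\chi_{n,r}\,z_i[n]e^{-j\omega n},\qquad
\chi_{n,r}=K\int_{E_{i,n}}(t-n-c_i)^r\,dt.$$
Here $\chi_{n,0}=1$ and $|\chi_{n,r}|\le8^{-r}$. Restricting to $[-\pi,\pi]$ and using the triangle inequality gives
$$\|\phi_\theta*(p_ix^\circ)\|\ge(2-e^{\pi/8})\|z_i\|\ge\tfrac12\|z_i\|. \tag{27}$$

It remains to replace $x^\circ$ by $x$. Let $f=x-Qx$, which has mean zero on every chip. For $\|g\|=1$, the function $\psi=\phi_\theta*g$ satisfies $\|\psi'\|\le2\pi$. Wirtinger's inequality on each chip gives
$$|\langle\phi_\theta*(p_if),g\rangle|\le K\lambda_*\sum_n\|f\|_{L^2(E_{i,n})}\frac{\|\psi'\|_{L^2(E_{i,n})}}{\pi K}\le2\lambda_*\|f\|.$$
Also $\|\phi_\theta*(p_i(Qx-x^\circ))\|\le K\lambda_*\|Qx-x^\circ\|$. By (21) and (22), the replacement changes each output by at most $3\tau\lambda_*\|x\|$ in norm.

Since $\sum_i\|z_i\|^2=S(a)$ and $I\lambda_*^2\le2/\theta$, equations (25) and (27) give
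$$\Bigl(\sum_i\|y_i\|^2\Bigr)^{1/2}\ge\Bigl(\frac\theta{64}-3\tau\sqrt{\frac2\theta}\Bigr)\|x\|\ge\frac\theta{128}\|x\|.$$
With (26), this yields $\Gamma\le128\sqrt2\,\Lambda_\theta\,\theta^{-3/2}$.

In the original time units, $W=(1+\theta)/s$ and $q=s\nu$. Therefore
$$\rho\le(1+4\theta)(1+\theta)N\le(1+\varepsilon)N,\qquad I\le2(N+N_0).$$
Finally, (8) follows from (23), since $B/A\le C\varepsilon^{-6}$ and $sL'\le L+2s\le L+C\varepsilon^{-3}$. ∎

### Proof of Corollary 1

For the first bound, apply Theorem 1 to the chirp of length $3\lfloor L/3\rfloor\ge L/2$, with $\rho\le2$. The other two bounds are Proposition 2(a) and Theorem 2 with $N=1$ and $\alpha_0=\beta_0=1$. ∎

### Proof of Proposition 3

The firing intervals lie between $\Delta_{\min}=1/((1+\varepsilon)^2W)$ and $\Delta_{\max}=1/((1+\varepsilon)W)$. This gives the rate bound.

In one channel, let $f=y-\tilde y$, and let $\bar f$ equal the mean of $f$ on each interval $[t_n,t_{n+1})$. As in [2], the inequalities of Wirtinger and Bernstein give
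$$\|f-\bar f\|\le\frac{\Delta_{\max}}\pi\|f'\|\le\frac{\|f\|}{1+\varepsilon}.$$
By orthogonality, $\|\bar f\|^2\ge(3\varepsilon/4)\|f\|^2$.

Put $e_n=\int_{t_n}^{\tilde t_n}(\tilde y+b)\,dt$. Applying (1) to both inputs gives $\int_{t_n}^{t_{n+1}}f=e_{n+1}-e_n$. Moreover, $|e_n|\le(4Pc/\varepsilon)|t_n-\tilde t_n|$. Hence
$$\|\bar f\|^2\le\frac4{\Delta_{\min}}\sum_ne_n^2\le\frac{256\,WP^2c^2}{\varepsilon^2}\sum_n(t_n-\tilde t_n)^2.$$
Averaging over the channels and using the definition of $\gamma$ proves (10). ∎

### Proof of Theorem 3

If $W<1$, take real coefficients with a bounded spectrum supported close enough to $\pm\pi$. After scaling, they give a nonzero $c$-bounded signal with zero outputs, so $\eta=0$.

Let $W\ge1$, and use the even function $G$ of (16) with $q=1$. The set $\pi/2\le|\omega|\le\pi$ is half of the frequency interval. By (16), it contains a symmetric set $E$ of positive measure on which $G\le64\rho P^2/L$. For real $a$ with $\hat a$ bounded and supported in $E$, equation (17) gives
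$$\frac1I\sum_i\|y_i\|^2\le\frac{64\rho P^2}L\|x\|^2. \tag{28}$$

The spectrum of $y_i$ lies in $E+2\pi\mathbb Z$, which avoids $(-\pi/2,\pi/2)$. Thus $y_i$ has a BL antiderivative $Y_i\in L^2$ with $\|Y_i\|\le\|y_i\|$. The admissible sequences $a$ form an infinite-dimensional space, so some nonzero $a$ satisfies the $I$ linear conditions $Y_i(0)=0$. By (14), we can scale it so that $\|x\|_\infty\le c$.

The zero signal fires at the times $n\Delta$. For $x$, summing (1) gives
$$t_n^{(i)}-n\Delta=-Y_i(t_n^{(i)})/b.$$
Consecutive firing times are at least $\Delta/2$ apart, and for every $t$,
$$Y_i(t)^2\le\frac2\Delta\int_t^{t+\Delta/2}Y_i^2+2\int_t^{t+\Delta/2}|Y_iy_i|.$$
Therefore $\sum_nY_i(t_n^{(i)})^2\le2(1+1/\Delta)\|y_i\|^2$. Averaging over $i$ and using (28) and $b>Pc$ gives
$$\eta^2\le\frac{128\,\rho\,(1+1/\Delta)}{Lc^2}\,\|x\|^2,$$
which is (11). ∎
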